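\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eqdef}{\triangleq}
\renewcommand{\thesection}{\Roman{section}}

\begin{document}

\title{On the Black-Box Decoding Complexity of\\ Universal Lossless Joint Source-Channel Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least decoding complexity of limit-approaching joint source-channel coding for arbitrary sources and channels is determined in a black-box model. The scheme has common randomness and does not depend on the source, the quantization or the channel. Its decoder consults them through a soft-input detector that is accurate to sublinearly many digits. For codes from $n$ to $l$ symbols of $\mathrm{GF}(q)$, it is shown that $q^{nl/(n+l)+o(n)}$ calls are necessary for every code, linear or not, and sufficient for a triangular linear code. The exact exponent is also found for correlated sources over multiple-access channels. For one user with known entropy bounds, the whole trade-off between rate and complexity exponent is determined.
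\end{abstract}

\section{Introduction}

One random linear code can serve every source and every channel. Yang and Qiu \cite{YQ} proved that a linear code with good joint spectrum, combined with interleavers, a dither and a quantization, attains the information-spectrum direct bound \cite{Han} for lossless joint source-channel coding. The result extends to correlated sources over multiple-access channels \cite{YCQ}. These theorems put no limit on the work of the decoder, and the design of an implementable optimal scheme for arbitrary sources and channels is named as an open problem in \cite{YHCZQ}. The universal codes of Bauwens and Zimand \cite{BZ} for arbitrary additive noise have fast encoders, but in general they are decoded by going through the whole set of noise words.

How much work, then, must the decoder of such a scheme do, if the code may be chosen freely? An arbitrary source or channel has no short description, so the decoder needs an interface to it. We take the interface of iterative receivers: a \emph{detector}, such as the BCJR algorithm \cite{BCJR}, which combines the statistics with independent priors on the symbols. We assume common randomness, a scheme that does not depend on the statistics, and a detector accurate to sublinearly many digits. In this model we prove the following worst-case results.

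\begin{itemize}
\item Suppose that each of a fixed number of users maps $n_j$ source symbols to $l_j$ code symbols of $\mathrm{GF}(q)$. Up to a subexponential factor, the least number of calls of a limit-approaching scheme is $q^{\Lambda^*}$, where
\begin{equation}\label{eq:Lambda}
\Lambda^*\eqdef\max_{0\le c\le1}\ \sum_j\min\{c\,l_j,\ (1-c)\,n_j\}.
\end{equation}
For one user, $\Lambda^*=nl/(n+l)$. The lower bound allows nonlinear codes and unlimited computation between calls. The upper bound uses linear codes and also bounds the running time (Theorem \ref{th:main}).
\item For one user, the uniformly random linear code, whose average joint spectrum is ideal, needs the exponent $\min\{n,l\}$ of exhaustive search (Theorem \ref{th:uniform}).
\item For one user with $l$ a multiple of $n$, the exponent $\Lambda^*$ remains necessary with an exact detector, provided that the bits of the calls are counted (Theorem \ref{th:exact}).
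\item For one user with given bounds on the source entropy and the channel equivocation, we find the best rate at every complexity exponent (Theorem \ref{th:tradeoff}). In particular, approaching the rate $C$ on all channels with uniform-input information rate $C$ costs the exponent $C(1-C)$ per channel use.
\end{itemize}

The last exponent is familiar as an upper bound. Evseev \cite{Evseev} and Dumer \cite{Dumer} decoded linear codes of rate $R$ on symmetric memoryless channels, almost as reliably as by maximum likelihood, with exponent $R(1-R)$. Here it is attained under arbitrary memory and shown to be optimal over all codes. The classical lower bounds on computation \cite{JB,AM} apply to sequential decoders, whereas ours do not restrict the search strategy.

Several ingredients have earlier sources. Tree codes were applied to uncompressed sources by Hellman \cite{Hellman}, and interleaved multistage decoding of channels with memory was studied in \cite{SPS}. Proposition \ref{pr:sample} is a pointwise form of the Han--Shearer inequalities \cite{MT}. The converse compares one code at several erasure probabilities, as do the area theorem \cite{AKtB} and the two-point bounds of Roozbehani and Polyanskiy \cite{RP}. The step added here turns exponentially many soft detector calls into a quantity to which such a comparison applies without loss.

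\section{Systems, Detectors and Predictors}

Let $\F=\mathrm{GF}(q)$, and let $\log$ have base $q$. The number $J$ of users is fixed. Put $N_j=n_j+l_j$, $n=\sum_jn_j$, $l=\sum_jl_j$ and $N=n+l$. All objects are sequences with $N\to\infty$, along which $n_j/N$ and $l_j/N$ tend to positive limits. We write ``w.h.p.'' for ``with probability tending to one'', and we set
\[
\delta\eqdef\lceil N^{2/3}\rceil,\qquad K\eqdef\lceil\ln N\rceil .
\]

A \emph{system} consists of jointly distributed sources $V_j\in\F^{n_j}$, quantizations $\varphi_j$ defined on $\F^{n_j}\times\F^{l_j}$, and a channel $W$ with inputs $X_1,\dots,X_J$ and output $Y$, all on finite sets. A \emph{code} consists of random maps $F_j:\F^{n_j}\to\F^{l_j}$, which include any interleavers. As in \cite{YQ,YCQ}, user $j$ forms
\[
U_j=F_j(V_j)+D_j,\qquad X_j=\varphi_j(V_j,U_j),
\]
where the dither $D=(D_j)_j$ is uniform on $\F^l$. Let $\omega$ be the remaining randomness of the code and the decoder. The sources, $D$ and $\omega$ are independent.

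Write $Z=(V_j,U_j)_j\in\F^I$, where $|I|=N$, and let $I_j\subseteq I$ be the $N_j$ coordinates of user $j$. Because of the dither, $U$ is uniform and independent of $(V,\omega)$. Hence $(Y,Z)$ is independent of $\omega$, and its law depends on the system only. Let $\mu$ be the posterior distribution of $Z$ given $Y$. Marginals are denoted by the same letter, and
\[
\iota(T)\eqdef-\log\mu(Z_T),\qquad T\subseteq I .
\]
This function is nondecreasing in $T$. A system is \emph{admissible} if for some $\gamma>0$, w.h.p.,
\begin{equation}\label{eq:adm}
\iota(I)-\iota\Bigl(\bigcup_{j\notin S}I_j\Bigr)\le\sum_{j\in S}l_j-\gamma N
\quad\text{for all nonempty }S\subseteq\{1,\dots,J\}.
\end{equation}
For $J=1$, Bayes' rule turns \eqref{eq:adm} into
\[
\log\frac{W(Y|X)}{P_Y(Y)}\ge\log\frac1{P_V(V)}+\gamma N .
\]
This is the condition of \cite[Theorem 1]{YQ} for a code with ideal spectrum, with a fixed margin.

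Fix $\sigma=\sigma_N\in(0,1]$ with $\log(1/\sigma)=o(N)$. A \emph{detector} is any rule that, called with a product distribution $\pi=\prod_{i\in I}\pi_i$ on $\F^I$, returns
\[
\langle\mu,\pi\rangle\eqdef\sum_z\mu(z)\pi(z)
\]
up to a factor between $e^{-\sigma}$ and $e^{\sigma}$. The usual soft outputs under the prior $\pi$ are ratios of such values. Taking point masses on $T$ and uniform distributions elsewhere gives $\mu(z_T)$ times a known constant.

A \emph{scheme} is a code together with a decoder, neither of which depends on the system. The decoder receives $(\omega,D,Y)$, calls the detector adaptively, and estimates $V$, or equivalently $Z$. The \emph{complexity} of the scheme is its maximum number of calls. A scheme is \emph{reliable} on a system if its error probability tends to zero for every detector. It is \emph{limit-approaching} if it is reliable on every admissible system. When we count steps and memory, an arithmetic operation on answers and the storage of an answer have unit cost.

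The first proposition shows that a random part of the coordinates, given the rest, carries at most its share of the information.

\begin{proposition}\label{pr:sample}
Let $T_1,\dots,T_J\subseteq I$ be disjoint, let $T$ be their union, and put $\iota_S=\iota(T)-\iota(\bigcup_{j\notin S}T_j)$.

(a) For each $S$, we have $\iota_S\le\sum_{j\in S}|T_j|+\delta$ except with probability at most $q^{-\delta}$.

(b) Delete each element of $T_j$ with probability $\theta_j$, independently of everything else, and let $T'$ be what remains of $T$. Except with probability $O(N^{-1/3})$, where the constant depends only on $q$,
\[
\iota(T)-\iota(T')\le\int_0^1\iota_{\{j:\,\theta_j>x\}}\,dx+2\delta .
\]
\end{proposition}

\begin{proof}
Condition on $Y$. For $T'\subseteq T$ and any conditional distribution $Q$, the ratio
$Q(Z_{T\setminus T'}|Z_{T'})/\mu(Z_{T\setminus T'}|Z_{T'})$ has mean at most one. So, except with probability at most $q^{-\delta}$,
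\begin{equation}\label{eq:compete}
\iota(T)-\iota(T')\le-\log Q(Z_{T\setminus T'}|Z_{T'})+\delta .
\end{equation}
A uniform $Q$ gives (a).

For (b), order $T$ so that the sets $T_j$ appear one after another with nondecreasing $\theta_j$. Let $\ell_i=-\log\mu(Z_i|Z_{<i})$, where $Z_{<i}$ consists of the earlier coordinates of $T$. Conditional distributions given null events are taken to be uniform. The second moment of $\ell_i$ is bounded in terms of $q$. Each set $\{j:\theta_j>x\}$ is a final segment of the order, so by the chain rule the integral equals $\sum_j\theta_j\sum_{i\in T_j}\ell_i$. This is the mean, given $Z$, of $L=\sum_{i\in T\setminus T'}\ell_i$. By Chebyshev's inequality, $L$ exceeds it by more than $\delta$ with probability $O(N/\delta^2)$. Finally, for fixed $z_{T'}$, the product $\prod_{i\in T\setminus T'}\mu(z_i|z_{<i})$ sums to one over $z_{T\setminus T'}$. Use it as $Q$ in \eqref{eq:compete}.
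\end{proof}

In the converse proofs $Z$ is uniform on $\F^I$. Note that $D_j=U_j-F_j(V_j)$ is a function of $(Z,\omega)$. Let $\Omega$ denote randomness that is independent of $Z$ and includes $\omega$, and let $B,T\subseteq I$ be disjoint sets determined by $\Omega$. A \emph{predictor for $T$ given $B$} is a distribution $Q$ on $\F^T$ that is a function of $(D,Z_B,\Omega)$. Its \emph{gain} is $\log(q^{|T|}Q(Z_T))$. The uniform predictor has gain zero.

\begin{proposition}\label{pr:gain}
(a) A predictor for $T$ given $B$ and one for $T'$ given $B\cup T$ yield a predictor for $T\cup T'$ given $B$ whose gain is the sum of their gains.

(b) The average of $k$ predictors for $T$ given $B$ has at least the largest of their gains minus $\log k$.

(c) The gain of any predictor is at most $l+\delta$, except with probability at most $q^{-\delta}$.
\end{proposition}

\begin{proof}
For (a), multiply the two conditional distributions. Part (b) is immediate. For (c), condition on $(Z_B,\Omega)$. The mean of $q^{|T|}Q(Z_T)$ is at most $\sum_{d\in\F^l}\sum_{z_T}Q(z_T|d)=q^l$, and Markov's inequality applies.
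\end{proof}

\section{Limit-Approaching Schemes of Least Complexity}

We first describe the code. Give each coordinate in $I$ an independent uniform \emph{mark} in $\{1,\dots,K\}$. In the \emph{triangular code}, each $F_j$ is a matrix. The entry that links a source coordinate to a code coordinate is zero if the source coordinate has the larger mark. All other entries are independent and uniform on $\F$.

For $t\in\{0,\dots,K\}^J$, let $T(t)$ consist of the coordinates of $I_j$ with mark at most $t_j$, for all $j$. The decoder visits these sets along the \emph{path} that raises $t_1$ from $0$ to $K$ in unit steps, then $t_2$, and so on, ending at $\mathbf K=(K,\dots,K)$.

Next we describe the systems used in the converse. Let $E\subseteq I$ be a random set with a partition into $E_0,E_1,\dots,E_m$, and let $M_1,\dots,M_m$ be positive integers. We call $E_1,\dots,E_m$ the \emph{list parts}. Draw a distribution $\nu$ on $\F^I$ as the product of
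\begin{itemize}
\item a point mass at a uniformly random word on $I\setminus E$;
\item the uniform distribution on $\F^{E_0}$;
\item for each $k\ge1$, the empirical distribution of a list of $M_k$ independent uniform words of $\F^{E_k}$, mixed with the uniform distribution in the proportions $1-1/N$ and $1/N$.
\end{itemize}
All these choices are independent of $(\omega,D)$. A \emph{test} is one of the following two random systems.
\begin{itemize}
\item[(A)] The sources are uniform and independent, $X_j=(V_j,U_j)$, and $Y$ is $Z$ minus independent noise with law $\nu$.
\item[(B)] Here $J=1$, and each list part lies among the source coordinates or among the code coordinates, so that $\nu=\nu_V\times\nu_U$. The source has law $\nu_V$, $X=U$, and $Y$ is $U$ minus independent noise with law $\nu_U$.
\end{itemize}
In both cases $\mu$ is a translate of $\nu$. Except with probability at most $m/N$, the sample from $\nu$ is taken from the lists. Conditioning on this event, which we do from now on, gives the following description. The words $Z$ and $Y$ are uniform and independent of each other, of $\omega$ and of the sets. The point mass in $\mu$ lies at $Z_{I\setminus E}$. The $k$th list in $\mu$ consists of $Z_{E_k}$, at a uniform position, and $M_k-1$ fresh uniform words. Thus
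\begin{equation}\label{eq:answer}
\langle\mu,\pi\rangle=\pi(Z_{I\setminus E})\,q^{-|E_0|}\prod_{k=1}^m
\Bigl(B_k(\pi)+\frac{1-1/N}{M_k}\,\pi(Z_{E_k})\Bigr),
\end{equation}
where $B_k(\pi)\ge q^{-|E_k|}/N$ depends only on $\pi$, $E_k$ and the fresh words.

For $m\le2$, the detector of a test multiplies the $k$th factor by $e^{\xi_k}$, where $\xi_k$ is uniform on $[-\sigma/2,\sigma/2]$ and is drawn afresh for each factor and each call. The \emph{blind run} of a decoder is its run when the terms containing $\pi(Z_{E_k})$ are omitted from \eqref{eq:answer}. It depends on $Z$ only through $(D,Z_{I\setminus E})$. The \emph{exposure} of $E_k$ is the sum, over the calls $\pi$ of the blind run, of
\[
w_k(\pi)\eqdef\min\bigl\{1,\ q^{|E_k|}\pi(Z_{E_k})/M_k\bigr\}.
\]

Although tests are random systems, reliability carries over to them. Suppose that a condition such as \eqref{eq:adm} fails with average probability $\eta_N\to0$. Outside a set of systems of probability at most $\sqrt{\eta_N}$, it fails with probability at most $\sqrt{\eta_N}$. Choosing the worst of the remaining systems for each $N$ gives a deterministic system that satisfies the condition w.h.p. So a scheme that is reliable on all such systems has vanishing average error on the test.

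The direct parts rest on Lemma \ref{le:search}, and the converse parts on Lemma \ref{le:blind}.

\begin{lemma}\label{le:search}
Let $r(t)$ be integers determined by the marks. Suppose that for each $t$ on the path the decoder can evaluate, in polynomial time, checks on words $z\in\F^{T(t)}$, and that $Z_{T(t)}$ passes them. Suppose that, given $Y$, $Z$ and the marks, any other word $z$ passes with probability at most $q^{-(r(t)-r(s))}$, where $s\le t$ is the largest vector such that $z_{T(s)}=Z_{T(s)}$. Let $\Lambda\ge0$, and assume that w.h.p.
\begin{align}
\iota(T(t))-\iota(T(s))&\le r(t)-r(s)+\Lambda&&\text{for all $t$ on the path and }s\le t,\label{eq:s1}\\
\iota(I)-\iota(T(s))&\le r(\mathbf K)-r(s)-\delta&&\text{for all }s\ne\mathbf K.\label{eq:s2}
\end{align}
Then $Z$ can be recovered w.h.p.\ with $q^{\Lambda+o(N)}$ calls and steps and with polynomial memory, by a decoder that uses only the marks, the checks, $r$, $\Lambda$ and the detector.
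\end{lemma}

\begin{lemma}\label{le:blind}
Let a scheme of complexity at most $q^\Lambda$ have vanishing average error on a test with $m\le2$.

(a) W.h.p., the blind run outputs $Z$ or some list part has exposure at least $\sigma/(2N^2)$.

(b) Let $T_k$ contain each element of $E_k$ independently with probability $\theta_k$. There are predictors given $I\setminus E$, one for $E$ and one for each $T_k$, such that w.h.p.\ the first has gain $|E|$ or, for some $k\ge1$, the one for $T_k$ has gain at least $\theta_k\log M_k-\Lambda-o(N)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:search}]
Search depth first along the path, and let $\hat\mu$ denote the marginals reported by the detector. Keep a word $z\in\F^{T(t)}$ if it passes the checks and
\begin{equation}\label{eq:keep}
\hat\mu(z)\ge e^{-2}q^{-(r(t)-r(s)+\Lambda)}\,\hat\mu(z_{T(s)})\qquad\text{for all }s\le t,\ s\ne t .
\end{equation}
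At $t=\mathbf K$, use $-\delta$ in place of $\Lambda$. Try all extensions of each kept word to the next level, and output the first word kept at $\mathbf K$. Since $\sigma\le1$, \eqref{eq:s1} and \eqref{eq:s2} imply that every $Z_{T(t)}$ satisfies \eqref{eq:keep}.

A kept word satisfies \eqref{eq:keep} with $\mu$ in place of $\hat\mu$ and $e^{-4}$ in place of $e^{-2}$. Among the words that agree with $Z$ on $T(s)$, at most $e^4q^{r(t)-r(s)+\Lambda}$ do so, and they are determined by $Y$, $Z$ and the marks. Summing over $s$, the mean number of wrong words kept at a level is at most $(K+1)^Je^4q^\Lambda$. At the last level it is at most $(K+1)^Je^4q^{-\delta}$, which tends to zero.

W.h.p.\ each level adds at most $2N/K$ coordinates. By Markov's inequality, the search then ends w.h.p.\ within $q^{\Lambda+2N/K+\delta}$ steps, and we stop it at that time in any case. Only the current branch is stored.
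\end{proof}

\begin{proof}[Proof of Lemma \ref{le:blind}]
(a) Omitting a term from \eqref{eq:answer} changes the natural logarithm of the $k$th factor by at most $Nq^{|E_k|}\pi(Z_{E_k})/M_k$. Since $\xi_k$ is uniform on an interval of length $\sigma$, the real and blind answers to a call $\pi$ are at total variation distance at most $(N/\sigma)\sum_kw_k(\pi)$.

Couple the two runs call by call, using a maximal coupling for as long as they agree. Consider the calls up to and including which the accumulated exposure of all list parts is below $\sigma/N^2$. Whether a call is of this kind is determined before its answer is drawn. So the runs first differ at such a call with probability at most $(N/\sigma)(\sigma/N^2)=1/N$. The real run outputs $Z$ w.h.p., and $m\le2$, so (a) follows.

(b) The predictor for $E$ is the point mass at the output of the blind run. For each call $\pi$ of the blind run, let $\pi'$ be the product of the distributions $\pi_i'=(1-1/N)\pi_i+1/(qN)$. The predictor for $T_k$ is the average of the marginals of these $\pi'$ on $T_k$, or uniform if there are no calls.

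Condition on $Z$, the sets $E_k$ and the blind run, which does not use $T_k$. For a given call, the numbers $g_i=\log(q\pi_i'(Z_i))$ lie in $[-\log N,1]$, and
\[
\sum_{i\in E_k}g_i\ge\log\bigl(q^{|E_k|}\pi(Z_{E_k})\bigr)-2\ge\log\bigl(M_kw_k(\pi)\bigr)-2 .
\]
By Hoeffding's inequality, $\sum_{i\in T_k}g_i\ge\theta_k\sum_{i\in E_k}g_i-\delta$ except with probability at most
$\eta=\exp(-2\delta^2/(N(1+\log N)^2))$. Call $\pi$ good if this holds. Since $w^{\theta_k}\ge w$ for $w\in[0,1]$, a good call satisfies
\[
q^{|T_k|}\pi'(Z_{T_k})\ge q^{-\delta-2}M_k^{\theta_k}\,w_k(\pi).
\]
By Markov's inequality, the good calls carry at least half of the exposure, except with probability at most $2\eta\to0$. If the exposure is at least $\sigma/(2N^2)$, the gain of the average is then at least
\[
\theta_k\log M_k-\Lambda-\delta-2-\log(4N^2/\sigma).
\]
Together with (a), this proves (b).
\end{proof}

We can now prove the main result.

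\begin{theorem}\label{th:main}
In the detector model of Section II, let $\Lambda^*$ be given by \eqref{eq:Lambda}.

(a) The triangular code has a limit-approaching decoder that uses $q^{\Lambda^*+o(N)}$ calls and steps and polynomial memory.

(b) Every limit-approaching scheme, linear or not, has complexity at least $q^{\Lambda^*-o(N)}$.
\end{theorem}

\begin{proof}
(a) Number the users so that $n_j/N_j$ is nondecreasing. The checks at level $t$ are the equations $u_j=F_jv_j+D_j$ at the code coordinates in $T(t)$. They involve only coordinates in $T(t)$. Let $r(t)$ be their number.

Take $z$ and $s$ as in Lemma \ref{le:search}, and a user $j$ with $s_j<t_j$. If $z$ differs from $Z$ at a source coordinate of user $j$ with mark $s_j+1$, then the checks of that user with marks in $(s_j,t_j]$ hold independently with probability $1/q$. Otherwise $z$ differs from $Z$ at a code coordinate with that mark, and the corresponding check fails. The matrices are independent given the marks, so the hypothesis on the checks holds.

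For $t$ on the path, let $T_j=T(t)\cap I_j$ and define $\iota_S$ as in Proposition \ref{pr:sample}. Given $T(t)$, the set $T(s)$ arises by independent deletions with $\theta_j=1-s_j/t_j$, where $\theta_j=0$ if $t_j=0$. There are only $(\ln N)^{O(1)}$ choices of $(s,t,S)$. Hence w.h.p.\ \eqref{eq:adm} and all these instances of Proposition \ref{pr:sample} hold together, and also
\[
|T_j|=N_jt_j/K+O(\delta),\qquad r(t)=\sum_jl_jt_j/K+O(\delta).
\]

Choose $p$ such that $t_j=K$ for $j<p$ and $t_j=0$ for $j>p$. For a set $S$ of users, let $S'=S\cup\{p,\dots,J\}$. Put $x_j=t_j/K$ for $j\in S$ and $x_j=0$ otherwise. Every user outside $S'$ is outside $S$ and has $T_j=I_j$. Therefore \eqref{eq:adm} and the monotonicity of $\iota$ give $\iota_S\le\sum_{j\in S'}l_j$. Proposition \ref{pr:sample}(a) gives $\iota_S\le\sum_{j\in S'}x_jN_j+O(\delta)$. Averaging these two bounds with the weights $c=n_p/N_p$ and $1-c$, we obtain
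\[
\iota_S-\sum_{j\in S}\frac{l_jt_j}{K}\le\sum_{j\in S'}\bigl[x_j(1-c)n_j+(1-x_j)c\,l_j\bigr]+O(\delta).
\]
For $j\in S'$ with $j<p$, we have $x_j=1$ and $(1-c)n_j\le cl_j$. For $j>p$, we have $x_j=0$ and $cl_j\le(1-c)n_j$. For $j=p$, the two quantities are equal. So each bracket equals $\min\{cl_j,(1-c)n_j\}$, and the sum is at most $\Lambda^*$. Proposition \ref{pr:sample}(b) now gives
\[
\iota(T(t))-\iota(T(s))\le\sum_j\theta_j\frac{l_jt_j}{K}+\Lambda^*+O(\delta)=r(t)-r(s)+\Lambda^*+O(\delta).
\]
Thus \eqref{eq:s1} holds with $\Lambda=\lceil\Lambda^*+N^{3/4}\rceil$.

For $t=\mathbf K$ and $s\ne\mathbf K$, we have $\max_j\theta_j\ge1/K$. Inserting \eqref{eq:adm} directly into Proposition \ref{pr:sample}(b) gives
\[
\iota(I)-\iota(T(s))\le r(\mathbf K)-r(s)-\gamma N/K+O(\delta),
\]
which implies \eqref{eq:s2} for large $N$. Lemma \ref{le:search} applies, and its decoder does not depend on $\gamma$.

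(b) Let the complexity be $q^\Lambda$, let $c$ attain the maximum in \eqref{eq:Lambda}, and fix $\epsilon>0$ smaller than every $\lim l_j/N$. Give the coordinates independent uniform labels in $[0,1]$. Let $T$ be the set of coordinates with label at most $c$. Let $E'$ consist of the coordinates of each $I_j$ with label above $\max\{c,\,n_j/N_j+\epsilon\}$. We use two tests of type (A).

The \emph{list test} has the single list part $E_1=I$, with $M=\lfloor q^{l-\epsilon N}\rfloor$ words. Here $\mu(Z)\ge1/(2M)$. For $B=\bigcup_{j\notin S}I_j$, Markov's inequality gives $\mu(Z_B)\le1/M+Nq^{-|B|}$ w.h.p. Since $|B|\ge\sum_{j\notin S}l_j$, for nonempty $S$ and large $N$ we get
\[
\iota(I)-\iota(B)\le\log\bigl(2+2NMq^{-|B|}\bigr)\le\sum_{j\in S}l_j-\epsilon N/2 .
\]
So the scheme has vanishing error on this test. Apply Lemma \ref{le:blind}(b) with $T_1=T$. By Proposition \ref{pr:gain}(c), a gain of $N$ has vanishing probability. Hence there is a predictor for $T$ given $\emptyset$ whose gain is w.h.p.\ at least $c(l-\epsilon N)-\Lambda-o(N)$.

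The \emph{erasure test} has $E=E_0=E'$ and no list part. The left side of \eqref{eq:adm} is then $\sum_{j\in S}|E'\cap I_j|$, and w.h.p.\ $|E'\cap I_j|\le l_j-\epsilon N_j+\delta$. So the error vanishes here too. Lemma \ref{le:blind}(b) gives a predictor for $E'$ given $I\setminus E'$ whose gain is w.h.p.
\[
|E'|\ge\sum_j\min\{(1-c)N_j,\ l_j\}-\epsilon N-o(N).
\]

Now predict $T$, then $I\setminus(T\cup E')$ uniformly, and then $E'$. By Proposition \ref{pr:gain}, the total gain is w.h.p.\ at most $l+\delta$. Therefore
\[
\Lambda\ge\sum_j\bigl[\min\{(1-c)N_j,\ l_j\}-(1-c)l_j\bigr]-2\epsilon N-o(N)=\Lambda^*-2\epsilon N-o(N).
\]
Since $\epsilon$ can be arbitrarily small, the proof is complete.
\end{proof}

The triangular code is very far from having a good joint spectrum. For $J=1$, it maps a unit vector to zero with probability at least $K^{-1}q^{-l/K}$, so the spectrum ratio $\alpha$ of \cite{YQ} reaches $q^{l-o(N)}$. The uniformly random matrix has $\alpha=1$ at every nonzero input type, but it is much harder to decode.

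\begin{theorem}\label{th:uniform}
Let $J=1$. In the same model, a limit-approaching scheme whose code is a uniformly random $l\times n$ matrix has complexity at least $q^{\min\{n,l\}-o(N)}$.
\end{theorem}

\begin{proof}
Use the list test above. There is a finite set of distributions on $\F$ such that every distribution on $\F$ is at most $q^\epsilon$ times one of them. Hence every call satisfies $\pi\le q^{\epsilon N}\tilde\pi$, where $\tilde\pi$ belongs to a fixed family of $e^{O(N)}$ product distributions. For each $\tilde\pi$, sort $\F^I$ by decreasing probability and cut it into segments of $M$ words, the last possibly shorter.

We bound the intersections with the cosets $\{(v,u):u-Fv=D\}$ by the argument of Zyablov and Pinsker \cite{ZP}. If a segment has more than $q^d$ words in one coset, then $d+1$ of them are affinely independent. For fixed affinely independent words, the $d$ differences from the first lie in the graph of $F$ with probability at most $q^{-ld}$. The union bound over all choices is $e^{O(N)}q^NM^{d+1}q^{-ld}$, which vanishes for a large constant $d$. So we may assume that every segment meets every coset in at most $q^d$ words.

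Given $F$, $D$ and the blind run, $Z$ is uniform on a coset of $q^n$ words. A word outside the first segment has $\tilde\pi$-probability at most $1/M$ times that of the preceding segment. Thus the conditional mean of $w_1(\pi)$ is at most
\[
q^{d-n}\bigl(1+q^{N+\epsilon N}/M^2\bigr)\le q^{-\min\{n,l\}+3\epsilon N+O(1)} .
\]
The blind run outputs $Z$ with probability at most $q^{-n}$. By Lemma \ref{le:blind}(a), the exposure is therefore at least $q^{-o(N)}$ w.h.p. This requires $q^{\min\{n,l\}-3\epsilon N-o(N)}$ calls.
\end{proof}

Lemma \ref{le:blind} uses the small errors of the detector. To remove them, consider an \emph{exact detector}, which accepts rational priors and returns $\langle\mu,\pi\rangle$. A sufficiently long call could now reveal a whole list, so we define the \emph{cost} of a scheme as the maximum total number of bits in its calls, with priors written as fractions of binary integers. The proof below treats the calls as a communication protocol, in the manner of Aaronson and Wigderson \cite{AW}.

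\begin{theorem}\label{th:exact}
Let $J=1$ and $l\le(m-1)n$ for a fixed integer $m\ge2$. A scheme whose error with the exact detector vanishes on every admissible system has cost at least $q^{l/m-o(N)}$. If $l=(m-1)n$, this bound is $q^{\Lambda^*-o(N)}$, and its exponent is attained by Theorem \ref{th:main}(a).
\end{theorem}

\begin{proof}
Fix a small $\epsilon>0$, and assign each coordinate independently and uniformly to one of $E_1,\dots,E_m$. Since $l/N\le1-1/m$, for each $k$ we can choose a set $E'$ disjoint from $E_k$ that contains the coordinates independently with probability $l/N-\epsilon$. The erasure test has an exact detector, so it again gives a predictor for $E'$ with gain $|E'|$ w.h.p. By Proposition \ref{pr:gain},
\begin{equation}\label{eq:nogain}
\text{every predictor for $E_k$ given $\emptyset$ has gain at most $2\epsilon N$ w.h.p.}
\end{equation}

Take a test of type (A) with list parts $E_1,\dots,E_m$, each with $M=\lfloor q^{(l-\epsilon N)/m}\rfloor$ words, and leave out the uniform admixture. Then $\mu(Z)\ge M^{-m}$, so the scheme has vanishing error on it. Suppose that its cost $\Gamma$ is at most $Mq^{-3\epsilon N}$ for infinitely many $N$, and restrict attention to these $N$.

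Each answer is a product of $m$ factors, one for each list. Let the \emph{transcript} record all these factors. For a call of $b$ bits, each factor lies in $[0,1]$ and has a known denominator of at most $M2^b$. So the transcript can be written in $O(N\Gamma)$ bits.

In the \emph{null run}, all list entries are fresh uniform words. Condition on $D$, $Y$, $\omega$ and the partition. The tuples of lists that produce a given transcript form a product set $A_1\times\dots\times A_m$. Let $\rho_k$ be the density, relative to the uniform distribution on $\F^{E_k}$, of a randomly chosen entry of a uniform list conditioned on $A_k$. By Bayes' rule, given $Z$, the probability of the transcript in the real run is its null probability times $\prod_k\rho_k(Z_{E_k})$.

Let $\Delta_k$ be the divergence, in nats, of that entry from the uniform distribution. Convexity and superadditivity of divergence give $M\Delta_k\le-\ln\Pr(A_k)$. Hence the null mean of $M\sum_k\Delta_k$ is at most the entropy of the transcript, which is $O(N\Gamma)$. Since $x\ln x-x+1\ge(1-x)^2/2$ on $[0,1]$, the set
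\[
L_k=\{z\in\F^{E_k}:\rho_k(z)<1-1/N\}
\]
contains at most a fraction $2N^2\Delta_k$ of all words. In the null run, this fraction is at most $N^4\Gamma/M$ w.h.p.

The uniform distribution on $L_k$ (on $\F^{E_k}$ if $L_k$ is empty), computed from the null run, is a predictor for $E_k$ given $\emptyset$. When the fraction is that small and $Z_{E_k}\in L_k$, its gain is at least $3\epsilon N-4\log N$. By \eqref{eq:nogain}, w.h.p.\ $Z_{E_k}\notin L_k$ for all $k$. The likelihood ratio is therefore at least $(1-1/N)^m$ w.h.p.\ in the null run. So the two joint laws of $Z$, the inputs of the decoder and the transcript are at vanishing total variation distance. But the null run outputs $Z$ with probability at most $q^{-n}$, a contradiction. Thus $\Gamma>Mq^{-3\epsilon N}$ for all large $N$.
\end{proof}

\section{The Trade-Off Between Rate and Complexity}

We now ask how much complexity is saved by staying away from the limit. Let $J=1$, $R=\lim n/l$ and $h_1,h_2\in(0,1]$. An \emph{$(h_1,h_2)$-system} is one in which, for every $\gamma>0$, w.h.p.
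\[
-\log\mu(V|U)\le(h_1+\gamma)n,\qquad-\log\mu(U)\le(h_2+\gamma)l .
\]
If the quantization ignores the source, this says that the source has spectral sup-entropy rate at most $h_1$ and that the channel from $U$ to $Y$ has spectral inf-information rate at least $1-h_2$. The limit for this class is $Rh_1+h_2=1$. For $h\in(0,1]$ and $\lambda\ge0$, define
\[
\psi(h,\lambda)\eqdef h+\sup_{k=0,1,2,\dots}k\bigl[h(1-h^{1/k})-\lambda\bigr],
\]
where the term for $k=0$ is zero.

\begin{theorem}\label{th:tradeoff}
In the detector model of Section II, let $\lambda\ge0$. If
\begin{equation}\label{eq:tradeoff}
R\,\psi(h_1,\lambda/R)+\psi(h_2,\lambda)<1,
\end{equation}
then some scheme with a linear code is reliable on all $(h_1,h_2)$-systems and decodes with $q^{\lambda l+o(N)}$ calls and steps. If the left side of \eqref{eq:tradeoff} exceeds one, then no scheme of complexity $q^{\lambda l+o(N)}$ is reliable on all of them, even if attention is restricted to $X=U$ and additive noise.
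\end{theorem}

\begin{proof}
\emph{Direct part.} The functions $kh(1-h^{1/k})$ have derivatives in $h$ bounded by $1+\ln(1/h)$ in absolute value, so $\psi$ is continuous in $h$. Enlarge slightly each $h_i<1$, keeping \eqref{eq:tradeoff}. If $h_i=1$, use Proposition \ref{pr:sample}(a). We may then assume that the two self-informations are w.h.p.\ at most $h_1n+\delta$ and $h_2l+\delta$.

Consider first a single block of $L\in\{n,l\}$ coordinates with self-information at most $hL+\delta$ w.h.p., and an exponent $\kappa\ge0$. We construct a matrix $H$ with at most $L\psi(h,\kappa)+o(N)$ rows such that the block can be recovered from its image with $q^{\kappa L+o(N)}$ calls and steps. We may assume $\kappa\le h$, since $\psi(h,\kappa)=h$ for $\kappa\ge h$.

Mark the block as before, and put $d(x,y)=(1-x/y)\min\{y,h\}$ for $0\le x<y\le1$. By Proposition \ref{pr:sample}, w.h.p.\ for all $s<t$,
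\begin{equation}\label{eq:interval}
\iota(T(t))-\iota(T(s))\le(1-s/t)\,\iota(T(t))+2\delta\le L\,d(s/K,t/K)+4\delta .
\end{equation}
Let $b(t)$ be the maximum of $\sum[d(x,y)-\kappa]$ over all families, possibly empty, of disjoint intervals $(x,y]\subseteq(0,t/K]$ whose endpoints are multiples of $1/K$. Then $b$ is nondecreasing, and $b(t)-b(s)\ge d(s/K,t/K)-\kappa$. Set
\[
r(t)=\lceil Lb(t)\rceil\quad(t<K),\qquad r(K)=\lceil L(b(K)+\kappa)\rceil+6\delta .
\]
Let rows $r(t-1)+1,\dots,r(t)$ of $H$ be independent and uniform on $T(t)$, and zero elsewhere. The first $r(t)$ rows supply the checks required by Lemma \ref{le:search}. Inequality \eqref{eq:interval} gives \eqref{eq:s1} with $\Lambda=\kappa L+5\delta$, and also \eqref{eq:s2}.

It remains to show that $b(K)+\kappa\le\psi(h,\kappa)$. For the empty family this follows from $\kappa\le h$. Otherwise let $y_0<\dots<y_k$ be the right endpoints. Extending each interval to the preceding endpoint, and the first one to $0$, does not decrease $d$. An interval that ends at or before $h$ has $d$ equal to its length, so all such intervals can be merged. We may thus assume $y_i>h$ for $i\ge1$. The sum of the values of $d$ is then
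\[
\min\{y_0,h\}+h\sum_{i=1}^k(1-y_{i-1}/y_i).
\]
If $y_0<h$, raising $y_0$ to $h$ does not decrease this expression. Once $y_0\ge h$, the product of the $k$ ratios is at least $h$, and the inequality of arithmetic and geometric means bounds the expression by $h+kh(1-h^{1/k})$. Subtracting $(k+1)\kappa$ and adding $\kappa$ proves the claim.

Take such matrices $H_1$ for $(L,h,\kappa)=(n,h_1,\lambda/R)$ and $H_2$ for $(l,h_2,\lambda)$. By \eqref{eq:tradeoff}, they have at most $l$ rows together for large $N$. So there is an injective linear map $G$ from the range of $H_1$ into $\ker H_2$. Let $F=GH_1$. The decoder knows $H_2U=H_2D$, and it recovers $U$ using the marginal of $\mu$. From $U-D=GH_1V$ it obtains $H_1V$, and it recovers $V$ using $\mu(\cdot|U)$. The normalizing factor $\mu(U)$ cancels in \eqref{eq:keep}.

\emph{Converse part.} Suppose that a scheme of complexity at most $q^\Lambda$, where $0\le\Lambda=\lambda l+o(N)$, is reliable. Fix integers $k_1,k_2\ge0$. For $p=1,2$, put
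\[
\theta_p=1-h_p^{1/k_p},\qquad a_{p,i}=h_p^{1-i/k_p}\quad(0\le i\le k_p).
\]
If $k_p=0$, put $\theta_p=0$ and $a_{p,0}=h_p$. Give the coordinates independent uniform labels in $[0,1]$. Let $E^{ij}$ consist of the source coordinates with label at most $a_{1,i}$ and the code coordinates with label at most $a_{2,j}$.

Test $(i,j)$ has type (B) and $E=E^{ij}$. The source coordinates in $E$ form a list part with $\lceil q^{h_1n}\rceil$ words if $i\ge1$, and belong to $E_0$ if $i=0$. The code coordinates are treated in the same way, with $j$ and $\lceil q^{h_2l}\rceil$. In each test the two self-informations are w.h.p.\ at most $h_1n+\delta$ and $h_2l+\delta$, so the error vanishes.

We show by induction on $i+j$ that there is a predictor for $E^{ij}$ given $I\setminus E^{ij}$ whose gain is w.h.p.\ at least $g_{ij}-o(N)$, where
\[
g_{ij}=h_1n+h_2l+i(\theta_1h_1n-\Lambda)+j(\theta_2h_2l-\Lambda).
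\]
Given $E^{ij}$, the sets $E^{ij}\setminus E^{i-1,j}$ (for $i\ge1$) and $E^{ij}\setminus E^{i,j-1}$ (for $j\ge1$) are random subsets of the list parts, with densities $\theta_1$ and $\theta_2$. Apply Lemma \ref{le:blind}(b) to them. This gives up to three predictors for $E^{ij}$.
\begin{itemize}
\item The first is the predictor for $E$ in the lemma. Since $a_{p,i}-a_{p,i-1}=\theta_pa_{p,i}\ge\theta_ph_p$, we have $|E^{ij}|\ge g_{ij}-o(N)$ w.h.p.
\item The second is the predictor for $E^{ij}\setminus E^{i-1,j}$, followed by the predictor for $E^{i-1,j}$ from the induction hypothesis.
\item The third is formed in the same way from $E^{i,j-1}$.
\end{itemize}
By the lemma and Proposition \ref{pr:gain}(a), w.h.p.\ at least one of them has gain at least $g_{ij}-o(N)$. By Proposition \ref{pr:gain}(b), so does their average. For $i=j=0$ only the first is present, which starts the induction.

Proposition \ref{pr:gain}(c) now gives $g_{k_1k_2}\le l+o(N)$. Dividing by $l$ and taking the supremum over $k_1,k_2$ shows that the left side of \eqref{eq:tradeoff} is at most one.
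\end{proof}

Since $1-h^{1/k}$ is largest at $k=1$, we have $\psi(h,\lambda)=h$ exactly when $\lambda\ge h(1-h)$. Channel coding is the case $h_1=1$, $h_2=1-C$. The supremum of the reliable rates at exponent $\lambda$ is then $1-\psi(1-C,\lambda)$, and it equals $C$ exactly when $\lambda\ge C(1-C)$. For example, if $C=1/2$ and $0.043\le\lambda\le1/4$, the supremum is $1/4+\lambda$.

\section{Conclusions and Discussion}

In the detector model, the decoding complexity exponent of universal limit-approaching joint source-channel coding is given by \eqref{eq:Lambda}. Hence \emph{no choice of code makes such a scheme efficiently decodable for all sources and channels, and linear codes attain the least possible exponent}. A good joint spectrum does not ensure this exponent. For $n=l$, the uniformly random matrix needs $q^{n-o(n)}$ calls, while the triangular code needs only $q^{n/2+o(n)}$. When bounds on the two entropies are known, Theorem \ref{th:tradeoff} shows that a source code followed by a channel code is optimal at every complexity exponent.

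The lower bounds concern the worst system and vanishing error. They do not apply to a scheme designed for a particular structured system, where efficient decoding can be possible \cite{ST}, or to a decoder that can inspect a description of the statistics. With an exact detector and one user, Theorem \ref{th:exact} settles the exponent when $l/n$ is an integer. For other ratios it determines the exponent only within a factor of two, and it remains open whether exact cancellations between answers can help there. The trade-off away from the limit for several users is also open.

\end{document}
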